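\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Xh}[1]{\hat{\mathbf{X}}_{#1}}
\newcommand{\Part}[1]{\mathcal{P}_{#1}}
\newcommand{\E}[1]{\mathrm{E}\left\{#1\right\}}
\newcommand{\EY}[1]{\mathrm{E}_{\mathbf{Y}}\left\{#1\right\}}

\title{Relative Information Loss and Information Dimension -- An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Kubin expressed the relative information loss of a system as the average conditional information dimension of its input divided by the unconditional one. The formula holds if the input has positive, finite information dimension and the conditional dimensions exist almost surely. We prove it from $\log t\leq t$ and dominated convergence, using no property of entropy beyond its definition. The same computation shows that the relative loss, if it exists, bounds the reconstruction error probability from below for all absolutely continuous inputs whose integer part has finite entropy.
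\end{abstract}

\section{Introduction}\label{sec:intro}
A system with a continuous-valued input can discard infinitely many bits and still deliver infinitely many at its output. To describe such systems, Geiger and Kubin~\cite{GK12} proposed to measure the \emph{fraction} of the input information that is lost. Their main theorem~\cite[Thm.~1]{GK12} identifies this fraction with a ratio of information dimensions in the sense of R\'{e}nyi~\cite{Renyi}.

The theorem amounts to exchanging a limit with an expectation, and the work lies in finding an integrable majorant. In~\cite{GK12} dominated convergence is invoked, but no majorant is given. The proofs in~\cite[Thm.~1]{GKPCA} and~\cite[Prop.~3]{GK13} add that the conditional dimensions cannot exceed the number of coordinates. This, however, bounds only the limit and not the sequence.

The simplest complete argument we know of is due to Geiger and Koch~\cite[Lem.~2; cf.\ the proof of Lem.~13]{GKoch}. Written for an $N$-dimensional input $\X$, quantized to $\Xh{n}$ with step size $1/n$, and an output $\Y$, it applies Fatou's lemma from both sides on the basis of
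\begin{align}
 H(\Xh{n}|\Y=\y)&\leq H(\Xh{1}|\Y=\y)+N\log n,\label{eq:old1}\\
 H(\Xh{1}|\Y)&\leq H(\Xh{1}).\label{eq:old2}
\end{align}
Here, \eqref{eq:old1} is an inequality of R\'{e}nyi, which combines the chain rule with the maximality of the uniform distribution, and~\eqref{eq:old2} is the concavity of entropy on a countable alphabet. To arrive at the theorem one adds that a finite dimension implies $H(\Xh{1})<\infty$~\cite[Prop.~1]{WV}.

In this work we use a majorant which is \emph{affine} in the conditional distribution of the input. It results from a single summation, and its mean can be read off directly. Both~\eqref{eq:old1} and~\eqref{eq:old2} thereby drop out, together with the three properties of entropy behind them. The earlier argument is itself short, and its limit step is retained; the simplification is that no result of information theory is needed any more. Comparing a distribution with a reference distribution is, of course, the classical idea behind Gibbs' inequality~\cite[Ch.~2]{CT}. What matters here is that one reference, built from the input alone, serves all output values.

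Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:main} contains the proof. In Section~\ref{sec:error} we change one term of the sum to obtain the error bound of~\cite[Thm.~3]{GK12}. The examples in Section~\ref{sec:examples} show that a constant majorant does not suffice and that a limit theorem cannot be avoided.

\section{Definitions and a Scalar Inequality}\label{sec:def}
Throughout, $\X$ is a random variable (RV) with values in $\mathbb{R}^N$ and distribution $P_\X$, and $\Y$ is an arbitrary RV on the same probability space. In particular, $\Y$ may be a measurable function of $\X$. We write $P_\y$ for a regular conditional distribution of $\X$ given $\Y=\y$, so that $P_\X=\int P_\y\,dP_\Y(\y)$. Logarithms are natural (the base cancels in all ratios below), $\log\frac10=\infty$, and $0\cdot\infty=0$.

Let $\Xh{n}=\lfloor n\X\rfloor/n$, with the floor taken in each coordinate. The bins of this quantizer are half-open cubes of side length $1/n$ and form a partition $\Part{n}$ of $\mathbb{R}^N$. Each unit cube in $\Part{1}$ is the union of exactly $n^N$ bins of $\Part{n}$. By definition,
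\begin{align}
 H(\Xh{n})&=\sum_{C\in\Part{n}}P_\X(C)\log\frac{1}{P_\X(C)},\\
 H(\Xh{n}|\Y=\y)&=\sum_{C\in\Part{n}}P_\y(C)\log\frac{1}{P_\y(C)},
\end{align}
and $H(\Xh{n}|\Y)=\mathrm{E}_\Y\{H(\Xh{n}|\Y=\y)\}$, where $\mathrm{E}_\Y$ stands for integration over $\y$ w.r.t.\ $P_\Y$.

\begin{definition}[\cite{Renyi,GK12}]\label{def:main}
The \emph{information dimension} of $\X$ and the \emph{relative information loss} from $\X$ to $\Y$ are
\begin{align}
 d(\X)&=\lim_{n\to\infty}\frac{H(\Xh{n})}{\log n},\label{eq:dim}\\
 l(\X\to\Y)&=\lim_{n\to\infty}\frac{H(\Xh{n}|\Y)}{H(\Xh{n})},\label{eq:loss}
\end{align}
whenever these limits exist. Replacing $P_\X$ by $P_\y$ in~\eqref{eq:dim} defines $d(\X|\Y=\y)$.
\end{definition}

Our estimates rest on the inequality
\begin{equation}\label{eq:scalar}
 a\log\frac1a\leq a\log\frac1b+b,\qquad a,b\in[0,1].
\end{equation}
It is trivial for $ab=0$, and otherwise it is $\log t\leq t$ at $t=b/a$. All its terms are non-negative, so they can be summed and integrated in any order.

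\section{Relative Information Loss and Information Dimension}\label{sec:main}
We can now prove
\begin{thm}[{\cite[Thm.~1]{GK12}}]\label{thm:main}
Let $d(\X)$ exist with $0<d(\X)<\infty$, and let $d(\X|\Y=\y)$ exist for $P_\Y$-almost all $\y$. Then the relative information loss exists, and
\begin{equation}\label{eq:main}
 l(\X\to\Y)=\frac{\EY{d(\X|\Y=\y)}}{d(\X)}.
\end{equation}
\end{thm}

\begin{IEEEproof}
For a point or a bin, let $p(\cdot)$ be the $P_\X$-probability of the cube in $\Part{1}$ containing it, and put
\begin{equation}
 c(\y)=\int\log\frac{1}{p(\x)}\,dP_\y(\x).
\end{equation}
The numbers $p(C)/n^N$, $C\in\Part{n}$, add up to one. Summing~\eqref{eq:scalar} with $a=P_\y(C)$ and $b=p(C)/n^N$ thus gives
\begin{equation}\label{eq:bound}
 H(\Xh{n}|\Y=\y)\leq N\log n+c(\y)+1.
\end{equation}
Since $P_\y$ averages to $P_\X$ and since $p(C)\geq P_\X(C)$,
\begin{equation}\label{eq:mean}
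 \EY{c(\y)}=\sum_{C\in\Part{n}}P_\X(C)\log\frac{1}{p(C)}\leq H(\Xh{n}),
\end{equation}
which is finite for large $n$ because $d(\X)<\infty$. Hence $N+c(\y)+1$ is an integrable majorant of the non-negative functions $H(\Xh{n}|\Y=\y)/\log n$, $n\geq3$. By dominated convergence~\cite[Thm.~1.34]{Rudin},
\begin{equation}
 \lim_{n\to\infty}\frac{H(\Xh{n}|\Y)}{\log n}=\EY{d(\X|\Y=\y)}.
\end{equation}
Dividing by~\eqref{eq:dim} yields~\eqref{eq:main}.
\end{IEEEproof}

\textbf{Remark}: The finiteness of $d(\X)$ is no additional restriction. It is assumed in the proof in~\cite{GK12} and stated explicitly in~\cite[Thm.~1]{GKPCA}. Indeed, \eqref{eq:mean} with $n=1$ shows $\EY{c(\y)}=H(\Xh{1})$, so that~\eqref{eq:mean} and~\eqref{eq:bound}, for a constant $\Y$, read
\begin{equation}\label{eq:sandwich}
 H(\Xh{1})\leq H(\Xh{n})\leq N\log n+H(\Xh{1})+1.
\end{equation}
These inequalities hold for every $\X$. If $d(\X)=\infty$, all denominators in~\eqref{eq:loss} are therefore infinite, and each side of~\eqref{eq:main} is either zero or undefined.

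\section{A Bound on the Reconstruction Error}\label{sec:error}
We next consider the smallest error probability with which the input can be recovered from the output,
\begin{equation}
 P_e=\inf_f\mathrm{Pr}(\X\neq f(\Y)),
\end{equation}
where $f$ ranges over the measurable maps into $\mathbb{R}^N$. For inputs with a density and compact support, $P_e\geq l(\X\to\Y)$ was derived in~\cite[Thm.~3]{GK12} from Fano's inequality and a covering of the support; the approach is developed further in~\cite{GK13}. To treat inputs with a density we need a result of R\'{e}nyi, which also follows from~\eqref{eq:scalar}.

\begin{lem}[\cite{Renyi}]\label{lem:ac}
If $\X$ has a density w.r.t.\ the Lebesgue measure on $\mathbb{R}^N$ and $H(\Xh{1})<\infty$, then $d(\X)=N$.
\end{lem}

\begin{IEEEproof}
By~\eqref{eq:sandwich}, the limit superior of $H(\Xh{n})/\log n$ is at most $N$. For $M>0$, let $B$ be the set on which the density does not exceed $M$. We sum~\eqref{eq:scalar} with $a=P_\X(C\cap B)$ and $b=P_\X(C)$. Using $a\leq M/n^N$ on the left and $a\leq b$ on the right, we get
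\begin{equation}
 P_\X(B)\log\frac{n^N}{M}\leq H(\Xh{n})+1.
\end{equation}
The limit inferior is thus at least $NP_\X(B)$, which tends to $N$ as $M\to\infty$.
\end{IEEEproof}

This leads to
\begin{thm}\label{thm:error}
Let $d(\X)$ and $l(\X\to\Y)$ exist, with $0<d(\X)<\infty$. Then
\begin{equation}\label{eq:error}
 P_e\geq\frac{d(\X)}{N}\,l(\X\to\Y).
\end{equation}
In particular, if $\X$ has a density, $H(\Xh{1})<\infty$, and $l(\X\to\Y)$ exists, then $P_e\geq l(\X\to\Y)$.
\end{thm}

\begin{IEEEproof}
Fix $f$ and let $e(\y)=P_\y(\mathbb{R}^N\setminus\{f(\y)\})$. We repeat the summation which gave~\eqref{eq:bound}, except that we take $b=1$ for the bin containing $f(\y)$. For this bin $a\log\frac1b$ vanishes. The other bins have total $P_\y$-probability at most $e(\y)$, and the numbers $b$ add up to at most two. Consequently,
\begin{equation}
 H(\Xh{n}|\Y=\y)\leq e(\y)N\log n+c(\y)+2,
\end{equation}
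and averaging over $\y$ gives
\begin{equation*}
 H(\Xh{n}|\Y)\leq \mathrm{Pr}(\X\neq f(\Y))N\log n+H(\Xh{1})+2.
\end{equation*}
By~\eqref{eq:sandwich}, $H(\Xh{1})$ is finite. We divide by $H(\Xh{n})$, let $n\to\infty$, and take the infimum over $f$ to obtain~\eqref{eq:error}. The second claim follows with Lemma~\ref{lem:ac}.
\end{IEEEproof}

A compact set meets only finitely many unit cubes, so Theorem~\ref{thm:error} contains~\cite[Thm.~3]{GK12}. It also covers, e.g., non-degenerate Gaussian inputs.

\section{Examples}\label{sec:examples}
The proof of Theorem~\ref{thm:main} consists of a majorant and a limit theorem. We give one example for each of them; the proofs above do not depend on these.

\subsection{Logarithmic Quantizer}
Let the scalar RV $X$ have density $4^{-k}$ on $[2^k,2^{k+1})$, $k\geq1$, and let $Y=\lfloor\log_2X\rfloor$. Then $\mathrm{Pr}(Y=k)=2^{-k}$, and
\begin{align}
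 H(\hat X_n|Y=k)&=\log n+k\log2,\\
 H(\hat X_n)&=\log n+4\log2.
\end{align}
All dimensions equal one, and $l(X\to Y)=1$. Nevertheless, $H(\hat X_n|Y=k)/\log n$ is unbounded in $k$ for every $n\geq2$, so no constant can serve as a majorant. Our proof uses $c(k)=2k\log2$, which has mean $4\log2$.

\subsection{Noisy Binary Digits}
Let $W$ be any RV, and let $\varphi_1,\varphi_2,\dots$ be measurable functions with values in $[0,1]$ which converge pointwise to $\varphi$. Let $U_1,U_2,\dots$ be independent fair bits, independent of $W$, and put $\Y=(W,U_1,U_2,\dots)$. Given $\Y$, let $Z_1,Z_2,\dots$ be independent bits, where $\mathrm{Pr}(Z_j=1|\Y)\leq\frac12$ is chosen such that the entropy of $Z_j$ is $\varphi_j(W)\log2$.

The RV $X$ with binary digits $U_j\oplus Z_j$ is uniform on the unit interval, so $d(X)=1$. For almost all $\y=(w,u_1,u_2,\dots)$,
\begin{equation}
 \frac{H(\hat X_{2^k}|\Y=\y)}{\log 2^k}=\frac1k\sum_{j=1}^k\varphi_j(w).
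\end{equation}
If $2^k\leq n<2^{k+1}$, a bin of either $\Part{n}$ or $\Part{2^k}$ meets at most three bins of the other partition, so the two entropies differ by at most $\log3$. Hence $d(X|\Y=\y)=\varphi(w)$, and Theorem~\ref{thm:main}, read along $n=2^k$, states that
\begin{equation}
 \lim_{k\to\infty}\frac1k\sum_{j=1}^k\E{\varphi_j(W)}=\E{\varphi(W)}.
\end{equation}
Applying this to each subsequence along which $\E{\varphi_j(W)}$ converges shows that $\E{\varphi_j(W)}\to\E{\varphi(W)}$. Every proof of Theorem~\ref{thm:main} is therefore also a proof of the bounded convergence theorem.

\section{Conclusion}
For inputs of positive, finite information dimension whose conditional dimensions exist almost surely, we derived the formula of Geiger and Kubin from one scalar inequality and dominated convergence. The reference distribution spreads the probability of each unit cube evenly over its bins and does not depend on the output. Raising its weight in a single bin gives their bound on the reconstruction error for inputs with a density, with $H(\Xh{1})<\infty$ in place of compact support.

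\end{document}
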